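# Adaptive Sign-Flip inference for spatial regression with differential regularization, with sharp minimax power in a spectral Matérn model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests on the coefficient of a single covariate in semiparametric spatial regression on a $d$-dimensional domain. The Partial Eigen-Sign-Flip test is known to be asymptotically exact when the errors are white noise, the bias vanishes, and the smoothing parameter and the unflipped components are set in advance. We extend this result in three directions.

First, for independent spectral coordinates, we bound in finite samples the Type-I error of every rule that chooses weights and unflipped components from the magnitudes of those coordinates. For nondegenerate Gaussian coordinates, all such rules are asymptotically exact if and only if the bound vanishes.

Second, we define one such rule, which needs no smoothing parameter. We derive its limiting size and power for correlated non-Gaussian noises, under moment, covariance and negligibility conditions and a condition on the overlap between the spatial field and the mean of the covariate.

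Third, suppose that the covariate is Gaussian and diagonal in the eigenbasis, with Matérn smoothness $\nu$ and a mean of smoothness above $\nu+d/2$. The test is then asymptotically exact uniformly over all spatial fields and all errors independent of the covariate. If the errors are independent and homoscedastic with bounded fourth moments, it also attains the exact minimax power of the Gaussian problem, simultaneously over all Sobolev balls of smoothness above $\max(0,\nu-d/2)$. The threshold $\nu+d/2$ cannot be lowered.

**Keywords:** Resampling tests, semiparametric regression, spatial confounding, sharp adaptation.

## 1 Introduction

This paper concerns the level and the optimal power of sign-flip tests on the linear term of Spatial Regression with Partial Differential Equation regularization (SR-PDE). Building on Hemerik et al. [2020], Ferraccioli et al. [2022, 2023] flip the signs of the score contributions in the eigenbasis of the smoother. Cavazzutti et al. [2024] leave the most biased components unflipped. Their Proposition 3 states that the resulting Partial Eigen-Sign-Flip (PESF) test is asymptotically exact. Its proof takes the unflipped set and the smoothing parameter as given, and uses white noise errors and a vanishing bias. Power is studied by simulation, and the effect of choosing the smoothing parameter is left open.

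Related questions have been studied in several settings. Lei and Bickel [2021], Wen et al. [2022] and Guan [2023] obtain finite-sample guarantees when the nuisance mean lies in a known subspace. Spectral sign randomization is used to generate surrogate data by Wagner and Dray [2015] and Pirondini et al. [2016]. Validity based on the law of the covariate is the principle of Candès et al. [2018], and Berrett et al. [2020] bound its robustness in total variation.

When the covariate contains white noise, root-$n$ inference is possible if the smoothness indices of the field and of the covariate mean add up to more than $d/2$; see Donald and Newey [1994] and, for lower bounds in related models, Robins et al. [2009]. In that regime, constants of the type found by Pinsker [1980] appear only at second order [Golubev and Härdle, 2002].

Spatial covariates are often continuous fields, such as the Matérn covariates simulated by Cavazzutti et al. [2024], and the unknown spatial term then matters at first order. In this setting Bolin and Wallin [2024] study the limits of generalized least squares, and Datta and Stein [2025] characterize consistent estimability. Huang [2026] derives minimax rates in a spectral model with known spectra. We are not aware of a result giving the exact optimal power in this regime, or of a test that reaches it without knowing the smoothness.

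Here we give such a test, within the partial sign-flip family. Theorem 1 quantifies the effect of data-driven choices on the level when the spectral coordinates are independent. Theorem 2 gives the size and power of an adaptive test without Gaussianity or independence of these coordinates, under Assumptions 1–3. The main result, Theorem 3, concerns a Gaussian covariate that is diagonal in the eigenbasis, with Matérn decay and a sufficiently smooth mean. The level then requires no assumption on the spatial field. With independent homoscedastic Gaussian errors, no valid test has a larger limiting worst-case power over a Sobolev ball of smoothness above $\max(0,\nu-d/2)$, even if it knows the ball.

Section 2 recalls the model. Section 3 treats data-driven selection, Section 4 the adaptive test, and Section 5 its optimality. Section 6 discusses the limits of the results. All proofs are in the Supporting Information.

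## 2 Semiparametric regression with differential regularization

At $n$ locations of a domain in $\mathbb R^d$ we observe a covariate $\mathbf x\in\mathbb R^n$ and a response

$$\mathbf y=\beta\mathbf x+\mathbf f+\boldsymbol\epsilon,\qquad \mathbf x=\mathbf g+\mathbf u .$$

The vectors $\mathbf f$ and $\mathbf g$ are deterministic and unknown. The noises $\mathbf u$ and $\boldsymbol\epsilon$ are independent of each other. A fixed covariate corresponds to $\mathbf u=\mathbf 0$; otherwise, probabilities are also taken over the covariate.

We test $H_0:\beta=\beta_0$ against $\beta>\beta_0$ at level $\alpha\in(0,1)$. We write $\delta=\beta-\beta_0$ and $\tau_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Two-sided tests double the smaller one-sided p-value.

### 2.1 Spectral coordinates

Let $\Psi$ be the matrix of finite element evaluations and $P$ the penalty matrix. The residualizing matrix of SR-PDE is

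$$I_n-\Psi(\Psi^\top\Psi+\lambda P)^{-1}\Psi^\top=\sum_{k=1}^n d_k(\lambda)\mathbf v_k\mathbf v_k^\top,\qquad d_k(\lambda)=\frac{\lambda\mu_k}{1+\lambda\mu_k}.$$

The orthonormal vectors $\mathbf v_k$ do not depend on $\lambda$ [cf. Demmler and Reinsch, 1975]. They diagonalize the form $\mathbf h\mapsto\min\{\mathbf c^\top P\mathbf c:\Psi\mathbf c=\mathbf h\}$ on the range of $\Psi$, with eigenvalues $\mu_1\le\mu_2\le\cdots$. On the orthogonal complement, $\mu_k=\infty$ and $d_k=1$.

Let $x_k,z_k,g_k,u_k,\theta_k,e_k$ be the coordinates of $\mathbf x,\ \mathbf y-\beta_0\mathbf x,\ \mathbf g,\ \mathbf u,\ \mathbf f,\ \boldsymbol\epsilon$ in this basis. Then

$$x_k=g_k+u_k,\qquad z_k=\delta x_k+\theta_k+e_k .\tag{1}$$

We measure smoothness by the discrete Sobolev balls

$$\Theta(s,R)=\Big\{\theta\in\mathbb R^n:\sum_k k^{2s/d}\theta_k^2\le nR^2\Big\}.$$

Under the Weyl scaling $\mu_k\asymp k^{4/d}/n$, the SR-PDE penalty corresponds to $s=2$.

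### 2.2 Current sign-flip approaches for the linear component

Given contributions $Y=(Y_1,\dots,Y_n)$, let $T=\sum_kY_k$ and $T_\pi=\sum_k\pi_kY_k$, with $\pi$ uniform on $\{-1,1\}^n$. The p-value and its randomized version are

$$p=\mathbb P_\pi(T_\pi\ge T),\qquad \tilde p=\mathbb P_\pi(T_\pi>T)+U\,\mathbb P_\pi(T_\pi=T)\le p,$$

where $U$ is an independent uniform variable on $[0,1]$. When ties matter, exactness refers to $\tilde p$.

An unflipped component adds the same amount to $T$ and $T_\pi$, so fixing it amounts to setting $Y_k=0$. The PESF test with fixed set $J$ thus has $Y_k=d_k(\lambda)x_kz_k\mathbf 1\{k\notin J\}$. The Eigen-Sign-Flip test has $J=\emptyset$.

## 3 Selection effect on Eigen-Sign-Flip inference

Definition 1 of Cavazzutti et al. [2024] uses the random set $J=\{k:|\mathbf v_k^\top(\mathbf y-\hat\beta\mathbf x)|>\gamma\hat\sigma^2\}$, where $\hat\beta$ is the SR-PDE estimator. Exactness for deterministic sets does not carry over to this choice.

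**Proposition 1.** *Let $\Psi$ have fixed rank $N$. Let $\mathbf f=\mathbf 0$, $\mathbf x=\sum_{k>N}\mathbf v_k$ and $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2I_n)$, with $\gamma\sigma=1$. Let $\hat\sigma^2$ be a consistent estimator computed from $\mathbf y-\hat\beta\mathbf x$. With the above $J$, the Type-I error of the two-sided PESF test of nominal level $0.05$ has lower limit at least $0.2$.*

This is the known effect of trimming on estimated residuals [Ruppert and Carroll, 1980]. The example has a threshold of one standard deviation, and does not imply a sizeable distortion for large thresholds.

We therefore base all choices on magnitudes computed under $H_0$. The use of magnitudes for selection and of signs for testing is familiar from Barber and Candès [2015].

**Definition 1 (Magnitude rule).** A magnitude rule with cutoff $K\ge0$ sets $Y_k=W_k\operatorname{sgn}(x_kz_k)$, where each $W_k$ is a real measurable function of $(|x_l|,|z_l|)_{l\le n}$ and $W_k=0$ for $k\le K$.

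This includes the PESF statistic with $J$ obtained by thresholding the $|z_k|$, and with $\lambda$ minimizing the generalized cross-validation criterion $\sum_kd_k^2z_k^2/(\sum_kd_k)^2$.

For a random variable $X$, let $\mathfrak a(X)=\mathbb E\big[\mathbb E(\operatorname{sgn}X\mid|X|)^2\big]\in[0,1]$. Set

$$D^2=\sum_{k>K}\mathfrak a(x_k)\,\mathfrak a(z_k).$$

**Theorem 1.** *Assume $H_0$.*

*(i) If $x_1,\dots,x_n,z_1,\dots,z_n$ are independent, every magnitude rule with cutoff $K$ satisfies*
$$|\mathbb P(\tilde p\le\alpha)-\alpha|\le D/\sqrt2 .$$

*(ii) If they are also nondegenerate Gaussian, some such rule satisfies*
$$\mathbb P(\tilde p\le\alpha)\ge\alpha+\min(\alpha,1-\alpha)\big(1-e^{-D^2/8}\big).$$
*In this case all magnitude rules are asymptotically exact if and only if $D\to0$.*

*(iii) If $X\sim\mathcal N(\mu,v)$ with $v>0$, then $\mathfrak a(X)\le1-e^{-\mu^2/v}$. If the $x_k$ are independent $\mathcal N(g_k,\Gamma_k)$ with $\Gamma_k>0$, the bound in (i) holds for every $\mathbf f$ and every law of $\boldsymbol\epsilon$, with $D^2$ replaced by $\sum_{k>K}g_k^2/\Gamma_k$.*

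A component thus enters the bound only if the covariate and the residual are both asymmetric there.

## 4 Adaptive Partial Eigen-Sign-Flip test

### 4.1 Definition of the test

Let $K_0=\lceil\exp\sqrt{\log n}\,\rceil$ and $\rho=1/\log K_0$. Set $K_j=K_{j-1}+\lceil K_{j-1}K_0^{-1/4}\rceil$ as long as this is at most $n$, and raise the last value to $n$. The bands $B_j=\{K_{j-1}+1,\dots,K_j\}$ have sizes $m_j\ge K_{j-1}K_0^{-1/4}$, and

$$\max_jK_j/K_{j-1}\to1,\qquad \sum_jm_j^{-1/2}=O(K_0^{-1/8})\to0 .\tag{2}$$

Write $[z]_c=\max(-c,\min(z,c))$.

**Definition 2 (Adaptive PESF test).** Let

$$\hat\omega_j=\frac1{m_j}\sum_{k\in B_j}z_k^2,\qquad \hat I_j=\frac1{\hat\omega_j}\sum_{k\in B_j}x_k^2,\qquad \hat c_j=m_j^{3/8}\hat\omega_j^{1/2},$$

with the convention $1/0=0$. Let $\hat\jmath$ be the largest $l\ge0$ such that $\sum_{j\le l}\hat I_j\le\rho\sum_j\hat I_j$. The test fixes the components $k\le K_{\hat\jmath}$, sets

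$$Y_k=x_k[z_k]_{\hat c_j}/\hat\omega_j\qquad(k\in B_j,\ j>\hat\jmath),$$

and rejects when $p\le\alpha$.

The test fixes as many low frequencies as it can while giving up at most a fraction $\rho$ of the estimated information. Of a very large residual, it flips only the part below $\hat c_j$. It is a magnitude rule with cutoff $K_0$, so Theorem 1 applies.

Weighting by an estimated spectrum goes back to Hannan [1963], and clipping to Huber [1964]. Slowly growing blocks come from Efromovich and Pinsker [1984] and Cavalier and Tsybakov [2001].

### 4.2 Size and power

In this section vectors are restricted to $k>K_0$. All parameters except $\kappa$ may depend on $n$. Let $\Gamma$ and $\Sigma$ be the covariance matrices of $u$ and $e$, and let $\bar\Gamma_j$ and $\bar\Sigma_j$ be the averages of their diagonal entries over $B_j$. Let $j(k)$ be the band containing $k$. Define

$$\omega_j=\frac1{m_j}\sum_{k\in B_j}\theta_k^2+\bar\Sigma_j+\delta^2\bar\Gamma_j,\qquad I_j=\frac1{\omega_j}\sum_{k\in B_j}(g_k^2+\Gamma_{kk}),\qquad I=\sum_jI_j .$$

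Let $j_-$ be the largest $l\ge0$ with $\sum_{j\le l}I_j\le\rho I/2$, and let $F=\{k>K_{j_-}\}$. Finally, set

$$w_k=1/\omega_{j(k)},\qquad W=\operatorname{diag}(w_k\mathbf 1\{k\in F\}),\qquad c_j=m_j^{3/8}\omega_j^{1/2},\qquad \theta_k^\circ=[\theta_k]_{c_{j(k)}} .$$

**Assumption 1 (Noises).** We have $u=M_u\xi$ and $e=M_e\eta$ for deterministic matrices $M_u,M_e$. The entries of $(\xi,\eta)$ are independent, with mean zero, variance one and fourth moment at most $\kappa$. Moreover $\Gamma\preceq\kappa\operatorname{diag}(\bar\Gamma_{j(k)})$ and $\Sigma\preceq\kappa\operatorname{diag}(\bar\Sigma_{j(k)})$, and $I$ and all $\omega_j$ are positive.

**Assumption 2 (Overlap).** $\sum_{k\in F}w_k|g_k\theta_k|=o(\sqrt I)$.

**Assumption 3 (Negligibility).** We have $\max_{k\in F}w_kg_k^2=o(I)$. Either $\xi$ is Gaussian or $\|M_u^\top W\theta^\circ\|_\infty=o(\sqrt I)$. Either $\eta$ is Gaussian or $\|M_e^\top Wg\|_\infty=o(\sqrt I)$.

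The variances of the flipped and observed statistics are described, respectively, by

$$q=\frac1I\sum_{k\in F}w_k^2\{\Gamma_{kk}\theta_k^{\circ2}+(g_k^2+\Gamma_{kk})\Sigma_{kk}\},$$

$$q^*=\frac1I\{\theta^{\circ\top}W\Gamma W\theta^\circ+g^\top W\Sigma Wg+\operatorname{tr}(W\Gamma W\Sigma)\}.$$

These coincide when $\Gamma$ and $\Sigma$ are diagonal.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $h=\delta\sqrt I$. The adaptive test has the following properties.*

*(i) If $h$ is bounded and $q,q^*$ are bounded away from zero, then*
$$\mathbb P(p\le\alpha)=\Phi\Big(\frac{h-\tau_\alpha\sqrt q}{\sqrt{q^*}}\Big)+o(1).$$
*In particular, it is asymptotically exact if also $q^*-q\to0$.*

*(ii) Suppose that $\liminf h>0$, $q^*-q\to0$ and $\limsup q\le1$. If $h$ is bounded or $g=0$, then $\mathbb P(p\le\alpha)\ge\Phi(h-\tau_\alpha)-o(1)$.*

**Corollary 1.** *Let Assumption 1 hold.*

*(a) Let the covariate be fixed and satisfy Assumption 3. Let $\Sigma$ be $\sigma^2$ times the identity, with $\sigma>0$ fixed. Suppose that $\sum_{k>K_0}\theta_k^2\to0$, as happens if $\mathbf f$ is in the range of $\Psi$ and $\operatorname{rank}\Psi\le K_0$. Then $\mathbb P(p\le\alpha)=\Phi(h-\tau_\alpha)+o(1)$ for bounded $h$.*

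*(b) Let the eigenvalues of $\Gamma$ and $\Sigma$ be bounded away from zero and infinity, and let at least one of the two matrices be diagonal. Let $s,t>0$ and $s+t>d/2$. Then the test is asymptotically exact, uniformly over $\theta\in\Theta(s,R)$ and $g\in\Theta(t,R')$. If $\Sigma$ is $\sigma^2$ times the identity and $\delta=O(n^{-1/2})$, its power is $\Phi(\delta\sqrt{\operatorname{tr}\Gamma}/\sigma-\tau_\alpha)+o(1)$.*

Part (a) is the fixed-design setting of Cavazzutti et al. [2024], now with data-driven weights and fixed set. Part (b) allows heteroscedastic and correlated errors when the covariate noise is white. Its smoothness condition is the classical one recalled in Section 1, reached here without knowing $s$ or $t$.

## 5 Optimal inference with a continuous covariate

**Assumption 4 (Spectral Matérn model).** The $x_k$ are independent $\mathcal N(g_k,\Gamma_k)$. For some fixed $\nu,A>0$, the ratio $\Gamma_k/(nk^{-1-2\nu/d})$ is bounded away from zero and infinity, and tends to $A$ whenever $k\to\infty$ and $k/n\to0$.

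For fixed $s>\max(0,\nu-d/2)$ and $R,\sigma>0$, define

$$\chi=\frac{2s+d+2\nu}{2s+d-2\nu},\qquad K_*=\Big(\frac{(2s+d)nR^2}{d\chi\sigma^2}\Big)^{\frac d{2s+d}},\qquad I_*=\frac{d\chi A}{2\nu\sigma^2}\,nK_*^{-2\nu/d}.$$

Thus $I_*\asymp n^{1-2\nu/(2s+d)}$. The condition $s>\nu-d/2$ parallels the estimability condition of Datta and Stein [2025].

**Theorem 3.** *Let Assumption 4 hold, with $g\in\Theta(t,R')$ and $t>\nu+d/2$.*

*(i) Under $H_0$, for every $\mathbf f\in\mathbb R^n$ and every $\boldsymbol\epsilon$ independent of $\mathbf x$, the adaptive test satisfies*
$$|\mathbb P(\tilde p\le\alpha)-\alpha|\le CK_0^{-(t-\nu-d/2)/d}\to0 .$$
*The constant $C$ depends only on $R'$ and the lower bound in Assumption 4. If $g=0$, the left side is zero for every $n$.*

*(ii) Let the errors $\epsilon_i$ be independent, with mean zero, variance $\sigma^2$ and uniformly bounded fourth moments. For every $s>\max(0,\nu-d/2)$ and $R,h_0>0$, at $\delta=h_0/\sqrt{I_*}$,*
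$$\liminf_{n\to\infty}\ \inf_{\theta\in\Theta(s,R),\ g\in\Theta(t,R')}\mathbb P(p\le\alpha)\ge\Phi(h_0-\tau_\alpha).$$

*(iii) In the setting of (ii), let the errors be Gaussian and $g=0$. Let $\phi_n$ be any tests with $\limsup_n\sup_{\theta\in\Theta(s,R)}\mathbb E_{H_0}\phi_n\le\alpha$. They may depend on $s$, $R$, $\sigma$ and $(\Gamma_k)$. Then, at the same $\delta$,*
$$\limsup_{n\to\infty}\ \inf_{\theta\in\Theta(s,R)}\mathbb E\phi_n\le\Phi(h_0-\tau_\alpha).$$

In this model, validity for arbitrary fields and errors therefore costs no limiting worst-case power. Neither does ignorance of $s,R,\nu,A$ and $\sigma$.

The next result shows that the smoothness thresholds cannot be lowered, and that the randomness of the covariate is essential.

**Proposition 2.** *Let $\boldsymbol\epsilon\sim\mathcal N(\mathbf 0,\sigma^2I_n)$ and $s,t,\delta>0$. Consider either of the following cases.*

*(a) $\mathbf u\sim\mathcal N(\mathbf 0,I_n)$, $s+t<d/2$ and $\delta=O(n^{-1/2})$.*

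*(b) Assumption 4 holds, $s>\nu-d/2$, $t<\nu+d/2$ and $\delta=O(I_*^{-1/2})$.*

*Then every test of asymptotic level $\alpha$ uniformly over $(\theta,g)\in\Theta(s,R)\times\Theta(t,R')$ has worst-case power at most $\alpha+o(1)$ over this set.*

*(c) Let Assumption 4 hold with $g=0$, $s>\nu-d/2$ and $\delta=O(I_*^{-1/2})$. A test that has level $\alpha$ over $\Theta(s,R)$ conditionally on every $\mathbf x$ has power at most $\alpha+o(1)$ at $\theta=0$.*

Part (c) applies in particular to optimal fixed-design procedures, such as those of Armstrong and Kolesár [2018].

**Remark 1.** Theorem 1 uses only (1), so it applies in any fixed linear coordinates. Suppose the data lie at the nodes of an arbitrary mesh, with mass matrix $R_0$ and symmetric stiffness matrix $R_1$. Let $\mathbf u$ be the finite element Matérn field of Lindgren et al. [2011], with precision proportional to $R_0(\varkappa^2I_n+R_0^{-1}R_1)^m$. If the $\boldsymbol\varphi_k$ are $R_0$-orthonormal eigenvectors of $R_0^{-1}R_1$, the coordinates $\boldsymbol\varphi_k^\top R_0\mathbf x$ are independent for every $\varkappa>0$ and integer $m\ge1$. Theorem 1(iii) then holds in these coordinates.

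## 6 Discussion

We have shown that partial sign-flip tests can be tuned from the data without losing asymptotic exactness, under the conditions of Theorems 1 and 2. In the spectral Matérn model, one such test is adaptively minimax, including the constant.

Several limits remain. We treat a single covariate. For a Matérn field observed at scattered locations, Assumption 4 is an idealization, and Theorem 3 does not cover the departure from it; Theorem 2 then describes the size through $q/q^*$, when its assumptions hold. The bound in Theorem 3(iii) concerns Gaussian errors, and a specific non-Gaussian law may allow more power. The boundary cases $s+t=d/2$ and $t=\nu+d/2$ are not settled. Finally, $K_0$ and $\rho$ were chosen for the asymptotic analysis, and we have not studied their small-sample behavior by simulation.

# Supporting Information

## S1 Proofs

The letters $c,C$ denote positive constants that do not depend on $n$. Conditionally on the data, the Berry–Esseen and Chebyshev inequalities give, for $Y\ne0$,

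$$\big|p-\Phi(-T/\|Y\|)\big|\le C\frac{\|Y\|_\infty}{\|Y\|},\qquad p\le\frac{\|Y\|^2}{T^2}\quad\text{if }T>0 .\tag{S1}$$

Uniform statements are proved along arbitrary sequences of parameters.

### S1.1 Proofs of the results on selection

**Proof of Proposition 1.** Since $\mathbf x$ is orthogonal to the range of $\Psi$, we have $\hat\beta-\beta=\bar e$, the average of the $e_k$ over $k>N$. This average is independent of $\mathbf y-\hat\beta\mathbf x=\boldsymbol\epsilon-\bar e\mathbf x$, which determines $G=\{k>N:k\notin J\}$. Under $H_0$,

$$T=\sum_{k\in G}(e_k-\bar e)+|G|\bar e .$$

Let $Z$ be standard normal. As $\bar e\to0$ and $\gamma\hat\sigma^2\to\sigma$, the law of large numbers gives, in probability,

$$|G|/n\to P_1=\mathbb P(|Z|\le1),\qquad \|Y\|^2/(n\sigma^2)\to P_2=\mathbb E[Z^2\mathbf 1\{|Z|\le1\}].$$

Also $\|Y\|_\infty=O_P(1)$. By (S1), the test rejects when $|T|>(\tau_{0.025}+o_P(1))\sigma\sqrt{nP_2}$.

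Given the residuals, $T$ is normal with standard deviation $(1+o_P(1))\sigma P_1\sqrt n$. A nonzero mean only increases a two-sided normal tail. The lower limit is therefore at least $2\Phi(-\tau_{0.025}\sqrt{P_2}/P_1)$. With $P_1\approx0.68269$ and $P_2\approx0.19875$, this is about $0.2006$. ∎

**Proof of Theorem 1.** (i) If $x_k$ or $z_k$ is zero, assign it an independent fair sign and set $W_k=0$; this does not change $Y$. Let $S_k$ be the product of the two signs. Given all the magnitudes, the $S_k$ are independent, with means

$$t_k=\mathbb E(\operatorname{sgn}x_k\mid|x_k|)\ \mathbb E(\operatorname{sgn}z_k\mid|z_k|).$$

The $t_k$ are independent, and $\mathbb Et_k^2=\mathfrak a(x_k)\mathfrak a(z_k)$.

Let $\mathcal V$ be the total variation distance between the conditional law of $(S_k)_{k>K}$ and the uniform law. Under the uniform law, $\tilde p$ is uniform for any fixed weights. Hence $|\mathbb P(\tilde p\le\alpha)-\alpha|\le\mathbb E\mathcal V$.

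The Kullback–Leibler divergence of the conditional law of $S_k$ from a fair sign is at most the $\chi^2$ divergence, which equals $t_k^2$. Pinsker's inequality gives $\mathcal V^2\le\frac12\sum_{k>K}t_k^2$, and Jensen's inequality concludes.

(ii) Now $|t_k|<1$. Take $W_k=\operatorname{artanh}t_k$ for $k>K$. Up to an additive constant, $T$ is then the conditional log-likelihood ratio of the signs against the uniform law. So $\{\tilde p\le\alpha\}$ is the Neyman–Pearson test.

Its conditional power minus $\alpha$ is a nonnegative concave function of $\alpha\in[0,1]$ with maximum $\mathcal V$. It is therefore at least $\min(\alpha,1-\alpha)\mathcal V$. The Hellinger affinity gives

$$1-\mathcal V\le\prod_{k>K}\frac{\sqrt{1+t_k}+\sqrt{1-t_k}}2\le\prod_{k>K}\Big(1-\frac{t_k^2}8\Big).$$

By independence, the last product has expectation at most $e^{-D^2/8}$.

(iii) We have $\mathbb E(\operatorname{sgn}X\mid|X|)=\tanh(\mu|X|/v)$. With $m=\mu/\sqrt v$, a change of measure and Jensen's inequality give

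$$\mathfrak a(X)=e^{-m^2/2}\,\mathbb E[\tanh^2(mZ)\cosh(mZ)]=1-e^{-m^2/2}\,\mathbb E\frac1{\cosh(mZ)}\le1-e^{-m^2}.$$

Under $H_0$, $z$ is independent of $x$. Apply (i) conditionally on $z$, using $\mathfrak a(z_k)\le1$. ∎

### S1.2 Proofs of the results on the adaptive test

**Lemma S1.** *Let $\zeta$ have independent entries with mean zero, variance one and fourth moment at most $\kappa$. For deterministic $b$ and $M$, the vector $X=b+M\zeta$ satisfies*

$$\operatorname{Var}\|X\|^2\le C\|M\|_{\rm op}^2\,\mathbb E\|X\|^2,\qquad \mathbb E\|X\|^4\le C(\mathbb E\|X\|^2)^2,$$

*where $C$ depends only on $\kappa$.*

*Proof.* For symmetric $H$, we have $\operatorname{Var}(\zeta^\top H\zeta)=2\sum_{i\ne l}H_{il}^2+\sum_i(\mathbb E\zeta_i^4-1)H_{ii}^2$. Hence

$$\operatorname{Var}\|X\|^2\le C(\|M^\top b\|^2+\|M^\top M\|_F^2)\le C\|M\|_{\rm op}^2(\|b\|^2+\|M\|_F^2).$$

This is the first bound. The second follows because $\|M\|_{\rm op}^2\le\mathbb E\|X\|^2$. ∎

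We also use the following case of Theorem 10.2 in Billingsley [1999]. Suppose that $v_j\ge0$ and $\mathbb E(\sum_{i<j\le l}X_j)^4\le(\sum_{i<j\le l}v_j)^2$ for all $i<l$. Then, for a universal $C$ and all $y>0$,

$$\mathbb P\Big(\max_l\Big|\sum_{j\le l}X_j\Big|\ge y\Big)\le Cy^{-4}\Big(\sum_jv_j\Big)^2 .\tag{S2}$$

**Proof of Theorem 2.** In both parts, $h$ is bounded or $g=0$. Hence $\delta^2\sum_{k\in B_j}g_k^2\le C\omega_j$. We repeatedly use the bounds

$$\Gamma_{kk}\le\kappa\bar\Gamma_{j(k)},\qquad \Sigma_{kk}\le\kappa\omega_{j(k)},\qquad \sum_{k\in B_j}\theta_k^2\le m_j\omega_j,\qquad \frac{\bar\Gamma_j}{\omega_j}\le\frac{I_j}{m_j}.$$

*Step 1: the data-driven quantities.* By Cauchy–Schwarz,

$$|\mathbb E\hat\omega_j-\omega_j|=\frac1{m_j}\Big|\sum_{k\in B_j}(2\delta g_k\theta_k+\delta^2g_k^2)\Big|\le C\omega_jm_j^{-1/2}.$$

The covariance matrices of $(z_k)_{k\in B_j}$ and $(x_k)_{k\in B_j}$ have operator norms at most $\kappa\omega_j$ and $\kappa\bar\Gamma_j$. Lemma S1 therefore gives

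$$\mathbb E\Big(\frac{\hat\omega_j}{\omega_j}-1\Big)^2\le\frac C{m_j},\qquad \mathbb E\Big(\sum_{k\in B_j}w_kx_k^2-I_j\Big)^2\le\frac{CI_j^2}{m_j}.\tag{S3}$$

By (2) and a union bound, $\hat\omega_j=(1+o_P(1))\omega_j$ and $\hat I_j=(1+o_P(1))I_j$, uniformly in $j$. Let $j_+$ be the largest $l\ge0$ with $\sum_{j\le l}I_j\le2\rho I$. It follows that $j_-\le\hat\jmath\le j_+$ with probability tending to one.

Let $r_k=z_k-\theta_k=\delta x_k+e_k$. Lemma S1 gives $\mathbb Er_k^4\le C\omega_{j(k)}^2$, so

$$\mathbb P(|r_k|>c_{j(k)}/4\text{ for some }k)\le C\sum_jm_j\cdot m_j^{-3/2}\to0 .$$

From now on we work on the event, of probability tending to one, on which $j_-\le\hat\jmath\le j_+$, all $\hat\omega_j/\omega_j$ lie in $[1/2,2]$, and all $|r_k|\le c_{j(k)}/4$. Expectations remain unconditional.

*Step 2: clipping.* Set $Y_k^\circ=w_k(u_k\theta_k^\circ+x_ke_k)\mathbf 1\{k\in F\}$. For $k\in B_j\subset F$, set

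$$\Delta_k=[z_k]_{\hat c_j}-\theta_k^\circ-r_k,\qquad Q_k=w_k(g_k\theta_k^\circ+x_k\Delta_k).$$

Then, for $k\in B_j$ and $j>\hat\jmath$,

$$Y_k=\frac{\omega_j}{\hat\omega_j}\big(Y_k^\circ+\delta w_kx_k^2+Q_k\big).\tag{S4}$$

Call $k\in B_j$ *large* if $|\theta_k|>c_j/4$. Band $j$ contains at most $16m_j^{1/4}$ large indices. If $k$ is not large, then $|z_k|\le c_j/2\le\hat c_j$, so $\Delta_k=0$. If $k$ is large, then

$$|\Delta_k|\le2|r_k|+|\hat c_j-c_j|\le c_j\le4|\theta_k| .$$

Consequently,

$$|Q_k|\le5w_k|g_k\theta_k|+\mathbf 1\{k\text{ large}\}\,w_k|u_k|\,(2|r_k|+|\hat c_j-c_j|).$$

By (S3), $\mathbb E(\hat c_j-c_j)^2\le Cc_j^2/m_j\le C\omega_j$. The sum of the second terms thus has expectation at most

$$C\sum_jm_j^{1/4}\Big(\frac{I_j}{m_j}\Big)^{1/2}\le C\Big(I\sum_jm_j^{-1/2}\Big)^{1/2}=o(\sqrt I).$$

With Assumption 2, this gives $\sum_{k\in F}|Q_k|=o_P(\sqrt I)$.

*Step 3: the observed statistic.* Let $T_j^\circ=\sum_{k\in B_j}Y_k^\circ$ and $T^\circ=\sum_jT_j^\circ$. For every set $\mathcal J$ of bands in $F$,

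$$\sum_{j\in\mathcal J}\sum_{k\in B_j}\mathbb EY_k^{\circ2}\le C\sum_{j\in\mathcal J}I_j,\qquad \mathbb E\Big(\sum_{j\in\mathcal J}T_j^\circ\Big)^4\le C\Big(\sum_{j\in\mathcal J}I_j\Big)^2 .\tag{S5}$$

The first bound follows directly from the inequalities listed before Step 1. For the second, take sums over the indices of these bands. The linear form $\sum w_k\theta_k^\circ u_k$ has variance at most $\kappa\sum_{\mathcal J}I_j$. Given $\xi$, the form $\sum w_kx_ke_k$ has variance at most $\kappa\sum w_kx_k^2$. Now apply Lemma S1 to both forms, and then to $\sum w_kx_k^2$.

In particular, $q=\mathbb E\|Y^\circ\|^2/I$ and $q^*=\operatorname{Var}(T^\circ)/I$ are bounded.

By (S2) and (S5), the partial sums of the $T_j^\circ$ over $j_-<j\le j_+$ are uniformly $O_P(\sqrt{\rho I})$. By (S3) and (S5),

$$\mathbb E\sum_j\Big|\frac{\hat\omega_j}{\omega_j}-1\Big|\,|T_j^\circ|\le C\sum_j\Big(\frac{I_j}{m_j}\Big)^{1/2}=o(\sqrt I).$$

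The middle terms of (S4) add up to $\delta\sum_{j>\hat\jmath}\hat I_j=\delta I(1+o_P(1))$. Therefore

$$T/\sqrt I=h(1+o_P(1))+T^\circ/\sqrt I+o_P(1).\tag{S6}$$

*Step 4: the flipped statistic.* Lemma S1 and Assumption 3 give

$$\sum_{k\in F}w_k^2\,\mathbb Ex_k^4\le CI\max_{k\in F}w_k(g_k^2+\Gamma_{kk})=o(I^2).\tag{S7}$$

By (S5), the bands $j\le j_+$ contribute $O_P(\rho I)$ to $\|Y^\circ\|^2$. Combining this with (S4), (S7) and Steps 1 and 2, we obtain

$$\|Y-Y^\circ\|=o_P\big((1+|h|)\sqrt I\big).\tag{S8}$$

Since $\sum_{k\in B_j}\theta_k^{\circ4}\le m_j^{7/4}\omega_j^2$, we also have

$$\sum_k\mathbb EY_k^{\circ4}\le C\sum_jI_j^2m_j^{-1/4}+C\sum_{k\in F}w_k^2\,\mathbb Ex_k^4=o(I^2).$$

Given $\xi$, the vector $Y^\circ$ is affine in $\eta$. The squared operator norm of its linear part is at most $\kappa\max_{k\in F}w_kx_k^2$, which is $o_P(I)$ by (S7). Lemma S1, applied conditionally, gives

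$$\|Y^\circ\|^2=\sum_{k\in F}w_k^2(\theta_k^{\circ2}u_k^2+\Sigma_{kk}x_k^2)+o_P(I).$$

The sum has mean $qI$ and is of the form $\|b+M\xi\|^2$, with

$$\|M\|_{\rm op}^2\le\kappa\max_{k\in F}w_k^2(\theta_k^{\circ2}+\Sigma_{kk})\bar\Gamma_{j(k)}\le C\max_jI_jm_j^{-1/4}=o(I).$$

A second application of Lemma S1, together with the fourth-moment bound, yields

$$\|Y^\circ\|^2/I=q+o_P(1),\qquad \|Y^\circ\|_\infty=o_P(\sqrt I).\tag{S9}$$

*Step 5: normal limit.* Write $T^\circ=b_u^\top\xi+(b_e+H\xi)^\top\eta$, where

$$b_u=M_u^\top W\theta^\circ,\qquad b_e=M_e^\top Wg,\qquad H=M_e^\top WM_u .$$

Then $\|b_u\|^2+\|b_e\|^2+\|H\|_F^2=q^*I$. By Assumption 1,

$$\|H\|_{\rm op}^2\le\kappa^2\max_j\bar\Gamma_j\bar\Sigma_j/\omega_j^2=o(I).$$

Lemma S1 gives $\|b_e+H\xi\|^2=\|b_e\|^2+\|H\|_F^2+o_P(I)$. Applied row by row, it also gives

$$\mathbb E\|H\xi\|_\infty^4\le C\|H\|_{\rm op}^2\|H\|_F^2=o(I^2).$$

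By Assumption 3, either $\eta$ is Gaussian or Lyapunov's theorem applies conditionally on $\xi$. In both cases, for each real $y$,

$$\mathbb E\big[e^{iy(b_e+H\xi)^\top\eta/\sqrt I}\,\big|\,\xi\big]=e^{-y^2(\|b_e\|^2+\|H\|_F^2)/(2I)}+o_P(1).$$

Likewise, $\mathbb Ee^{iyb_u^\top\xi/\sqrt I}=e^{-y^2\|b_u\|^2/(2I)}+o(1)$. Bounded convergence shows that $T^\circ/\sqrt I$ has characteristic function $e^{-y^2q^*/2}+o(1)$.

*Step 6: conclusion.* Pass to a subsequence along which $q$, $q^*$ and $h$ converge, allowing $h\to\infty$ in (ii). Part (i) follows from (S1), (S6), (S8), (S9) and Step 5.

For (ii), if $h$ has a finite limit and $q$ a positive one, part (i) gives the power $\Phi(h/\sqrt q-\tau_\alpha)+o(1)$. This suffices, because $\lim q\le1$. Otherwise $h\to\infty$, or $q,q^*\to0$ while $h$ has a finite positive limit. In both cases (S6), (S8) and (S9) give $T/\|Y\|\to\infty$ in probability, so $p\to0$ by (S1). ∎

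**Proof of Corollary 1.** (a) Here $\omega_j=\sigma^2+o(1)$ uniformly, so $q=q^*\to1$. Assumption 2 follows from Cauchy–Schwarz. Apply Theorem 2(i).

(b) Let $\delta=O(n^{-1/2})$, which includes $H_0$. For every $K\ge1$,

$$\sum_{k>K}\theta_k^2\le CnK^{-2s/d},\qquad \sum_{k>K}g_k^2\le CnK^{-2t/d}.$$

Fix any $c'>0$. Bands with $K_{j-1}\ge c'\rho n$ have $m_j\ge n^{1-o(1)}$. On these bands, uniformly, $\omega_j=\bar\Sigma_j+o(1)$ and $I_j\ge cm_j$. On all bands $\omega_j\ge c$, so

$$\sum_{j\le l}I_j\le C(K_l+nK_0^{-2t/d}).$$

It follows that $I\asymp n$, and $h$ is bounded. Since $K_0^{-2t/d}=o(\rho)$, the definition of $j_-$ and (2) give $K_{j_-}\asymp\rho n$. Hence

$$\sum_{k\in F}w_k|g_k\theta_k|\le Cn(\rho n)^{-(s+t)/d}=o(\sqrt n),\qquad \sum_{k\in F}(\theta_k^2+g_k^2)=o(n).$$

These bounds imply Assumptions 2 and 3. They also give

$$qI=\sum_{k\in F}w_k^2\Gamma_{kk}\Sigma_{kk}+o(n),\qquad q^*I=\operatorname{tr}(W\Gamma W\Sigma)+o(n).$$

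The leading terms agree when one of the two matrices is diagonal, and they are of order $n$. Theorem 2(i) gives exactness. If $\Sigma$ is $\sigma^2$ times the identity, both $I$ and $qI$ equal $\operatorname{tr}\Gamma/\sigma^2+o(n)$, which gives the power. ∎

### S1.3 Proofs of the optimality results

Set $a=1+2\nu/d$, $b=2s/d$ and $r=(a+b)/2$. The condition $s>\nu-d/2$ means that $b-r=r-a>-1$. Moreover $\chi=r/(b+1-r)$. Following the method of Pinsker [1980], we introduce the variances

$$\vartheta_k=\sigma^2\big((K_*/k)^r-1\big)_+ .$$

We have

$$\int_0^1(y^{b-r}-y^b)\,dy=\frac\chi{b+1},\qquad \int_0^\infty y^{-a}\min(1,y^r)\,dy=\frac\chi{a-1}.$$

Comparing sums of powers with these integrals gives

$$\sum_{k\le n}k^b\vartheta_k=(1+o(1))nR^2,\qquad \sum_{k\le n}\frac{Ank^{-a}}{\sigma^2+\vartheta_k}=(1+o(1))I_* .\tag{S10}$$

Let $K'=K_*\log n$, so that $K_0\ll K_*\ll K'\ll n$. In both sums, the largest term and the total contribution of the indices outside $(K_0,K']$ are negligible relative to the whole sum. On $(K_0,K']$, Assumption 4 gives $\Gamma_k=(1+o(1))Ank^{-a}$ uniformly.

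**Proof of Theorem 3.** (i) Since $a<2t/d$,

$$\sum_{k>K_0}\frac{g_k^2}{\Gamma_k}\le\frac Cn\sum_{k>K_0}k^ag_k^2\le CK_0^{a-2t/d}.\tag{S11}$$

Apply Theorem 1(iii).

(ii) For given $\delta$ and $\theta$, the test is a function of $(x_k,e_k)_{k>K_0}$. By (S11) and Pinsker's inequality, replacing $g$ with zero changes the law of this vector by $o(1)$ in total variation. We may thus take $g=0$. Assumptions 1–3 then hold, and $q=q^*$. By Theorem 2(ii), it remains to show that $\liminf h\ge h_0$ and $\limsup q\le1$.

Let $E_k$ be the average of $\theta_l^2$ over the band containing $k$. By (2), $\sum_{k>K_0}k^bE_k\le(1+o(1))nR^2$. Put $L=An/(\sigma^4K_*^{2r})$, so that $Ln\asymp I_*$. We claim that

$$\frac{Ank^{-a}}{\sigma^2+E_k}\ge\frac{Ank^{-a}}{\sigma^2+\vartheta_k}-Lk^b(E_k-\vartheta_k).$$

For $k\le K_*$, this is the tangent inequality at $\vartheta_k$ for a convex function of $E_k$. For $k>K_*$, it follows from the tangent inequality at zero and $Ank^{-a}/\sigma^4\le Lk^b$. Summing over $(K_0,K']$ and using (S10), we get

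$$I^0:=\sum_{k>K_0}\frac{\Gamma_k}{\sigma^2+E_k}\ge(1-o(1))I_* .$$

For $k\in B_j$, let $\ell_j=\delta^2\bar\Gamma_j/(\sigma^2+E_k)$. Then $\sum_jm_j\ell_j=\delta^2I^0$, and so

$$h^2=\sum_j\frac{m_j\ell_j}{1+\ell_j}\ge\frac{\delta^2I^0}{1+\delta^2I^0/\min_jm_j}\ge(1-o(1))h_0^2 .$$

The last step uses that the middle fraction increases with $\delta^2I^0$, and that $\min_jm_j\to\infty$. In particular $I\ge(1-o(1))I_*$.

Finally,

$$qI\le\sum_jI_j\max_{k\in B_j}\Gamma_k/\bar\Gamma_j .$$

On bands with $K_{j-1}\le K'$, the maximum is $1+o(1)$ uniformly. On the other bands it is bounded, and their $I_j$ add up to at most $Cn(K')^{1-a}=o(I_*)$. Hence $\limsup q\le1$.

(iii) Fix $\varepsilon\in(0,1)$. Under both hypotheses, draw $\theta_k\sim\mathcal N(0,(1-\varepsilon)\vartheta_k)$ independently of each other and of the noises. By (S10), the negligibility of single terms and Chebyshev's inequality, $\theta\in\Theta(s,R)$ with probability tending to one. So $\phi_n$ has level at most $\alpha+o(1)$ under the null mixture. Its worst-case power is at most its power under the alternative mixture, plus $o(1)$.

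Given $x$, the mixtures have independent coordinates $z_k$, with variances $s_k^2=\sigma^2+(1-\varepsilon)\vartheta_k$ and means $0$ and $\delta x_k$, respectively. Let $\mathcal I=\sum_kx_k^2/s_k^2$. The log-likelihood ratio is conditionally $\mathcal N(\mp\delta^2\mathcal I/2,\ \delta^2\mathcal I)$ under the two hypotheses. By (S10) and Chebyshev's inequality,

$$\mathcal I/\mathbb E\mathcal I\to1\text{ in probability},\qquad (1-o(1))I_*\le\mathbb E\mathcal I\le\frac{(1+o(1))I_*}{1-\varepsilon}.$$

The Neyman–Pearson lemma bounds the limiting power by $\Phi(h_0/\sqrt{1-\varepsilon}-\tau_\alpha)$. Let $\varepsilon\downarrow0$. ∎

**Proof of Proposition 2.** We treat (a) and (b) together, with $\Gamma_k=1$ in (a). For $M\le n$, let $N_M=n^{-1}\sum_{k\le M}\Gamma_kk^{(s+t)/d}$. We first find $M$ such that

$$\delta N_M\to0,\qquad \delta^2\sum_{k>M}\Gamma_k\to0,\qquad \max(1,M^{(s-t)/d})\le CN_M .\tag{S12}$$

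In (a), take $M=n$, so that $N_M\asymp n^{(s+t)/d}=o(\sqrt n)$.

In (b), increasing $t$ shrinks the parameter set. We may therefore assume that $t<\nu+d/2$ is so large that $t\ge\nu$, $s+t>2\nu$ and $s+t-\nu>d/2$. Take $M=\lfloor n^{d/(2(s+t-\nu))}\rfloor$. Both $N_M\asymp M^{(s+t-2\nu)/d}$ and $(\sum_{k>M}\Gamma_k)^{1/2}$ are then of order

$$n^{1/2-\nu/(2(s+t-\nu))}=o(\sqrt{I_*}).$$

This proves (S12) in both cases.

We now define two priors. For $k>M$, set $g_k=\theta_k=0$. For $k\le M$, draw independent $g_k\sim\mathcal N(0,G_k)$, with $G_k=\delta\Gamma_kk^{(s-t)/d}$.

Under the alternative, set $\theta_k=-\delta(1+\Gamma_k/G_k)g_k$. Then

$$\delta x_k+\theta_k=\delta(u_k-\Gamma_kg_k/G_k)$$

is uncorrelated with $x_k=g_k+u_k$, hence independent of it. Under the null, draw $\theta_k$ independently of everything else, from the centered normal law with the same variance $\delta^2\Gamma_k(1+\Gamma_k/G_k)$.

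The two mixtures give the same law to $(x_k,z_k)_{k\le M}$. On the remaining coordinates, their Kullback–Leibler divergence is $\delta^2\sum_{k>M}\Gamma_k/(2\sigma^2)\to0$.

Under either prior, for $k\le M$,

$$\mathbb E\theta_k^2\le\delta\Gamma_kk^{(t-s)/d}\big(1+\delta k^{(s-t)/d}\big)^2 .$$

By (S12), both $\mathbb E\sum_kk^{2t/d}g_k^2$ and $\mathbb E\sum_kk^{2s/d}\theta_k^2$ are $O(n\delta N_M)=o(n)$. By Markov's inequality, both priors give probability tending to one to $\Theta(s,R)\times\Theta(t,R')$. This proves (a) and (b).

(c) Given $x$, consider the null parameter $\theta_k'=\delta x_k\mathbf 1\{k\le K'\}$. Since $\delta^2=O(K_*^{a-b-2})$ and $a<b+2$,

$$\frac1n\,\mathbb E\sum_kk^b\theta_k'^2\le C\delta^2\log n\,\max\big(1,(K')^{1+b-a}\big)\to0 .$$

So $\theta'\in\Theta(s,R)$ with probability tending to one. The conditional Kullback–Leibler divergence between this null law and the alternative with $\theta=0$ is $\delta^2\sum_{k>K'}x_k^2/(2\sigma^2)$. Its expectation is $O((K_*/K')^{a-1})\to0$. The conditional power is therefore at most $\alpha+o_P(1)$, and integrating over $x$ concludes. ∎
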